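\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,bm}
\def\bs{\bm{\sigma}}
\def\bx{\bm{\xi}}
\def\bv{\mathbf{v}}
\def\bl{\bm{\lambda}}
\def\E{\mathbb{E}}
\def\R{\mathcal{R}}
\def\KL{{\rm KL}}
\def\eps{\varepsilon}
\newcommand{\stmt}[2]{\par\medskip\noindent\textbf{#1.} {\itshape #2}\par\medskip}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{The width cost of binary synapses in bias-free restricted Boltzmann machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Restricted Boltzmann machines with binary synapses can be trained by raising a variational lower bound on the data log-likelihood. We ask how high this bound can go when the data do not come from binary synapses. We consider bias-free machines with a large number $N$ of inputs. The data come from a teacher with a bounded number of real-valued neurons. Its receptive fields have norms of order one and are spread over many inputs, and at least one of them keeps a fixed angle from every binary vector. We prove that $N^{\Theta(\ln^2(1/\eps))}$ binary-synapse neurons are necessary and sufficient to reach Kullback-Leibler divergence $\eps$, for every $\eps$ between $e^{-N^{1/8}}$ and a small constant. Each neuron may have its own unrestricted gain, and a common gain suffices for $\eps\geq1/N$. Thus no polynomial width imitates even one such real-valued neuron with vanishing error. At a fixed temperature, width is harmful: for every $\eta\in(0,1/2)$ there is $c>0$ such that a machine with $P\leq e^{cN}$ hidden neurons has divergence at least $cP^{1/2-\eta}$. These limits do not depend on the variational family, the training algorithm or the amount of data.
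\end{abstract}

\maketitle

\textit{Introduction.}---
A restricted Boltzmann machine (RBM) describes the statistics of unlabeled data with one layer of hidden neurons~\cite{Hinton}. Limiting each synapse to two values saves memory and energy, but rules out ordinary gradient training. Huang~\cite{Huang} removed this obstacle, for any number of hidden neurons, by maximizing a variational lower bound on the log-likelihood over factorized distributions of the synapses (see also Ref.~\cite{Meng}). The method was applied to planted binary machines and to handwritten digits. Real data, however, have no reason to come from binary synapses, and no improvement of the variational family or of the optimizer can lift the bound above the likelihood of the best binary machine. The remaining hope is that a wider hidden layer makes up for the lost precision.

Earlier theory does not say how much wider. Teacher-student studies determine how much data an RBM needs~\cite{Huang17,Huang18,Hou,Theriault,Xu}. Approximation theorems for RBMs use weights of many different values~\cite{LeRoux,Montufar,Reinhart}. The exponential lower bound of Martens \textit{et al.}~\cite{Martens} concerns a distribution that is also hard for real weights of bounded size. For feedforward networks, Sreenivasan \textit{et al.}~\cite{Sreenivasan} showed that binary weights cost only a polylogarithmic overhead if connections can be pruned and layers added. They also gave a pruned two-layer network that no fully connected binary network of the \textit{same} width represents. Closest in spirit are the results that polynomially many random features fail to fit one neuron and act as low-degree polynomials~\cite{Yehudai,Ghorbani}. In those results the receptive fields are drawn without looking at the target.

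Here we let the binary receptive fields be chosen optimally, and we determine the required width up to a constant factor in the exponent. For a bias-free RBM, imitating one delocalized real-valued neuron that is not nearly binary, to a small divergence $\eps\geq e^{-N^{1/8}}$, takes $N^{\Theta(\ln^2(1/\eps))}$ hidden neurons. The cause is a limit on resolution. Along such a direction, a binary machine of width $N^r$ whose log-density is of order one carries only wave numbers up to order $\sqrt r$. We also show that at a fixed temperature, as used in Ref.~\cite{Huang}, the error on these data stays bounded away from zero and grows with the width, up to exponentially large widths.

\textit{Model.}---
Inputs are configurations $\bs\in\{\pm1\}^N$. A \textit{binary machine} of width $P$ is a distribution $p\propto e^{F}$ with
\begin{equation}\label{student}
F(\bs)={\rm const}+\sum_{\mu=1}^P\ln\cosh\Bigl(\frac{\beta_\mu}{\sqrt N}\,\bx^\mu\cdot\bs\Bigr),\qquad \bx^\mu\in\{\pm1\}^N,\quad\beta_\mu>0.
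\end{equation}
The model of Ref.~\cite{Huang} is the case of a common gain, or inverse temperature, $\beta_\mu=\beta$. The data come from a \textit{teacher} $p_*\propto e^{F_*}$ with
\begin{equation}\label{teacher}
F_*(\bs)=\sum_{\nu=1}^{P_0}\ln\cosh(b_\nu\bv^\nu\cdot\bs),
\end{equation}
where the $\bv^\nu$ are real unit vectors. We write $\bv=\bv^1$. Throughout the paper we fix $B\geq1$ and $\rho\in(0,1)$ and assume
\begin{equation}\label{assume}
P_0\leq B,\qquad B^{-1}\leq b_\nu\leq B,\qquad \max_{i,\nu}|v_i^\nu|\leq N^{-1/3},\qquad \sum_i|v_i|\leq\rho\sqrt N .
\end{equation}
The last condition says that the cosine of the angle between $\bv$ and any binary vector is at most $\rho$. A condition of this kind is needed, since a binary teacher is matched at width $P_0$. Normalized Gaussian receptive fields satisfy the conditions on $\bv^\nu$ with high probability when $\rho>\sqrt{2/\pi}$. A neuron with zero synapses~\cite{Huang18} on half of the inputs and binary ones elsewhere satisfies them with $\rho=1/\sqrt2$.

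Positive constants $c,C,\eps_0,N_0$ depend only on $B$ and $\rho$ unless stated otherwise, and $c,C$ may change from line to line. We always take $N\geq N_0$. The average over uniform $\bs$ is $\langle\cdot\rangle$, and $\|F\|_q=\langle|F|^q\rangle^{1/q}$. Since $e^{F_*}$ is an average of functions $e^{\mathbf u\cdot\bs}$ with $|\mathbf u|\leq B^2$, we have
\begin{equation}\label{basic}
F_*\geq0,\qquad \|F_*\|_2\leq\|e^{F_*}\|_2\leq C,\qquad p_*(\bs)\geq c\,2^{-N}.
\end{equation}
In particular, the teacher's whole likelihood advantage over uniform noise is $O(1)$ per example. A constant divergence therefore means that a constant fraction of the structure is missed.

The variational bound of Ref.~\cite{Huang}, before any approximation is made in evaluating it, is
\begin{equation}\label{LB}
{\rm LB}(q)=\E_{\bx\sim q}\sum_{a=1}^M\ln p_{\bx}(\bs^a)-\KL(q\|{\rm prior}).
\end{equation}
On unseen data, the mean of ${\rm LB}(q)/M$ is at most $-H(p_*)-\min_{\bx}\KL(p_*\|p_{\bx})$ for every $q$, where $H$ is the entropy. On training data with the uniform prior, $\max_q{\rm LB}(q)$ is within $NP\ln2$ of the maximal log-likelihood, so $\max_q{\rm LB}(q)/M$ tends to the same value as $M\to\infty$. The divergence is thus the part of the likelihood that training cannot recover. We define $P_{\min}(\eps)$ as the least width of a binary machine with $\KL(p_*\|p)\leq\eps$.

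\textit{A resolution principle.}---
We first turn a small divergence into closeness of log-densities. Write $\mathcal K=\KL(p_*\|p)$, and choose the constant in Eq.~(\ref{student}) so that $F_*-F=\ln(p_*/p)$. By $\ln x\leq x-1$, the negative part of $\ln(p_*/p)$ has $p_*$-mean at most the total variation distance, which is at most $\sqrt{\mathcal K/2}$ by Pinsker's inequality. So $|F_*-F|$ has $p_*$-mean at most $\mathcal K+\sqrt{2\mathcal K}$, and Eq.~(\ref{basic}) gives
\begin{equation}\label{L1}
\|F-F_*\|_1\leq C(\mathcal K+\sqrt{\mathcal K}),\qquad \|F\|_1\leq C(1+\mathcal K).
\end{equation}

We then compare the two functions in a frequency range that the student cannot reach, a strategy familiar from depth separation~\cite{Eldan}. For $y\geq0$, define a Riesz product and the response to it,
\begin{equation}\label{probe}
\phi_y(\bs)={\rm Re}\prod_{i=1}^N\bigl(1+{\rm i}\sqrt y\,v_i\sigma_i\bigr),\qquad \R_F(y)=-e^{-y/2}\langle F\phi_y\rangle .
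\end{equation}
The probe $\phi_y$ is a plane wave with wave number close to $\sqrt y$ along $\bv$. Because $|\phi_y|\leq e^{y/2}$, every function satisfies $|\R_F(y)|\leq\|F\|_1$. The next two propositions are proved in Appendix~\ref{SM-b}.

\stmt{Proposition 1}{Let $r\geq1$ be an integer. For every binary machine with $P\leq N^r$ and arbitrary gains, and every $0\leq y\leq N^{1/4}$,
\begin{equation}\label{band}
|\R_F(y)|\leq\|F\|_1\exp\Bigl[102\,r-\frac{1-\rho^2}{4}\,y\Bigr].
\end{equation}}

\stmt{Proposition 2}{There are constants $y_0$ and $C_1\geq1$ such that $\R_{F_*}(y)\geq e^{-C_1\sqrt y}$ for $y_0\leq y\leq N^{1/4}$.}

The teacher's response decays at most exponentially in the wave number, while that of a binary machine has a Gaussian cutoff. The essential feature of Eq.~(\ref{band}) is that the width enters only through $r\approx\ln P/\ln N$. Adding up the neurons one by one would give a factor $P$, and hence a lower bound on the width that does not grow with $N$ at fixed $\eps$. The improvement comes from a sign constraint. The $k$-spin couplings of a neuron have a sign pattern fixed by $k$ and $\bx^\mu$, and $N^r$ neurons are too few to cancel each other at orders $k\gg r$. Their high-order contributions therefore add up, and the sum is limited by $\|F\|_1$.

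\textit{Results.}---
Our main result is the following law.

\stmt{Theorem 1}{For every teacher satisfying Eq.~(\ref{assume}), every $N\geq N_0$ and every $e^{-N^{1/8}}\leq\eps\leq\eps_0$,
\begin{equation}\label{law}
N^{\,c\ln^2(1/\eps)}\leq P_{\min}(\eps)\leq N^{\,C\ln^2(1/\eps)} .
\end{equation}
If $\eps\geq1/N$, the upper bound is attained with the common gain $\beta=N^{-11/2}$.}

To prove the lower bound, put $L=\ln(1/\eps)$ and $y=(L/4C_1)^2$. Then $y_0\leq y\leq N^{1/4}$ if $\eps_0$ is small. Take a machine with $\mathcal K\leq\eps$, and let $r$ be the least positive integer with $P\leq N^r$. Equation~(\ref{L1}) and the two propositions give
\begin{equation}\label{compare}
\eps^{1/4}\leq\R_{F_*}(y)\leq C\sqrt\eps+|\R_F(y)|\leq C\sqrt\eps+Ce^{102r-(1-\rho^2)y/4}.
\end{equation}
For small $\eps_0$ we have $C\sqrt\eps\leq\eps^{1/4}/2$. Hence $102r\geq(1-\rho^2)y/4-L/4-\ln(2C)$, and so $\ln P/\ln N\geq r-1\geq cL^2$. The upper bound is proved in Appendix~\ref{SM-c}. It approximates $F_*$ from below by a polynomial of degree $O(L^2)$, and builds that polynomial from many weak neurons whose unwanted couplings cancel.

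By Theorem 1, the best divergence at width $N^r$ is $e^{-\Theta(\sqrt r)}$ for large fixed $r$, however large $N$ is. Reaching $\eps=1/N$ takes $\exp[\Theta(\ln^3N)]$ neurons, even for $P_0=1$. Individual gains do not change the order of the exponent when $\eps\geq1/N$.

The construction needs a temperature that diverges with $N$. The experiments of Ref.~\cite{Huang} keep $\beta=1$, and in that regime extra neurons eventually do harm.

\stmt{Theorem 2}{Fix $\beta>0$ and $\eta\in(0,1/2)$. There are $c',N_0'>0$, depending only on $B,\rho,\beta,\eta$, such that the following holds for $N\geq N_0'$. For every teacher satisfying Eq.~(\ref{assume}) and every binary machine with common gain $\beta$ and $1\leq P\leq e^{c'N}$,
\begin{equation}\label{floor}
\KL(p_*\|p)\geq c'P^{1/2-\eta}.
\end{equation}}

The proof is in Appendix~\ref{SM-d}. One neuron already achieves divergence $O(1)$, so the best width in this range is bounded independently of $N$, and its error does not vanish. The exponent $1/2$ cannot be raised, because random receptive fields give divergence $O(\sqrt{NP})$ (Appendix~\ref{SM-d}). An exponential limit on $P$ is also needed in Eq.~(\ref{floor}), because using all $2^N$ receptive fields gives the uniform distribution.

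The model of Ref.~\cite{Huang} has no biases, and our sign constraint uses this. With biases we obtain a weaker bound, which we do not claim to be tight. At $\eps=1/N$ it still excludes polynomial width with polynomially bounded gains.

\stmt{Theorem 3}{Add arbitrary real hidden and visible biases to Eq.~(\ref{student}). Under the hypotheses of Theorem 1, $\KL(p_*\|p)\leq\eps$ implies $\sum_\mu\beta_\mu\geq e^{c\ln^2(1/\eps)}$.}

Finally, the cost in Theorem 1 comes from freezing the synapses. Let $q_{\bl}$ be the factorized distribution of Ref.~\cite{Huang}, with means $\lambda_i$, and take $P=1$. The partition function then does not depend on $\bx$, and
\begin{equation}\label{annealed}
\E_{\bx\sim q_{\bl}}\,p_{\bx}(\bs)=2^{-N-1}\sum_{h=\pm1}\prod_i\Bigl(1+h\sigma_i\lambda_i\tanh\frac{\beta}{\sqrt N}\Bigr).
\end{equation}
This is exactly the one-neuron teacher with $\tanh(b_1v_i)=\lambda_i\tanh(\beta/\sqrt N)$. For instance, $\lambda_i=1$ on half of the inputs and $\lambda_i=0$ elsewhere gives $b_1=\beta/\sqrt2$ and $\rho=1/\sqrt2$. One neuron whose binary synapses are redrawn for each example represents these data without error. The bound (\ref{LB}) averages outside the logarithm and so scores frozen synapses. To bring it within $\eps$ per example of the same likelihood, at least $N^{c\ln^2(1/\eps)}$ neurons are needed.

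\textit{Conclusion.}---
For bias-free RBMs and teachers obeying Eq.~(\ref{assume}), width can replace synaptic precision, but only at the price given by Eq.~(\ref{law}). At a fixed temperature it cannot do so below exponential width. Better variational families and better message passing cannot remove these gaps, since they belong to the model. Equation~(\ref{annealed}) shows that for a one-neuron teacher, fluctuating synapses do remove them. Our statements are asymptotic and the constants are not optimized, so they make no numerical prediction at the sizes simulated in Ref.~\cite{Huang}. The sharp constant in the exponent, the law in total variation distance, and the exact cost with biases remain open.

\renewcommand\theequation{S\arabic{equation}}
\setcounter{equation}{0}
\appendix

\section*{Supplemental Material}

\section{Couplings generated by binary neurons}
\label{SM-a}
For $T\subseteq\{1,\dots,N\}$ write $x_T=\prod_{i\in T}x_i$ and $\hat F(T)=\langle F\sigma_T\rangle$. Let $e_k(\mathbf x)=\sum_{|T|=k}x_T$, and put $w_\mu=\beta_\mu/\sqrt N$. The product formula $\cosh x=\prod_{n\geq0}(1+x^2/t_n^2)$ with $t_n=(n+\frac12)\pi$, together with $\ln(1+x^2/t^2)=2\int_0^\infty(1-\cos\omega x)e^{-t\omega}d\omega/\omega$, gives the classical representation
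\begin{equation}\label{levy}
\ln\cosh(wx)=\int_0^\infty(1-\cos\omega x)\,\ell_w(\omega)\,d\omega,\qquad
\ell_w(\omega)=\frac{1}{\omega\sinh(\pi\omega/2w)}=2\sum_{n\geq0}\int_{t_n/w}^\infty e^{-s\omega}ds .
\end{equation}

\stmt{Lemma 1}{The coefficient of $\sigma_T$ in $\ln\cosh(w\bx\cdot\bs)$ vanishes for odd $|T|$. For even $|T|=k\geq2$ it equals $-(-1)^{k/2}A_k(w)\xi_T$, where

(a) $0\leq A_k(w)\leq(kw)^k$;

(b) $A_{k+2}(w)\leq\frac{k+1}{N-k-1}A_k(w)$ if $k\leq N-2$;

(c) $A_k(w)\geq\frac12(a/2)^ke^{-4Na^2-\pi a/w}$ if $w\leq1$ and $0<a\leq\frac12$.}

\textit{Proof.} Equation~(\ref{levy}) gives the stated form with $A_k=\int_0^\infty h_k\ell_w\,d\omega$ and $h_k(\omega)=\sin^k\omega\cos^{N-k}\omega$. The integral converges absolutely, since $|h_k|\leq\min(1,\omega^2)$. From $\sinh(\pi u/2)\geq\sinh(u+u/2)\geq ue^u/2$ we get $A_k\leq\int\omega^k\ell_w\,d\omega\leq2(k-2)!\,w^k\leq(kw)^k$.

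The density $\ell_w$ is a positive mixture of exponentials $e^{-s\omega}$ with $s\geq\pi/2w$. Since $h_k(\pi\pm\omega)=(-1)^Nh_k(\omega)$,
\begin{equation}
\int_0^\infty h_ke^{-s\omega}d\omega=\int_0^{\pi/2}h_k\psi_s\,d\omega,\qquad
\psi_s(\omega)=\frac{e^{-s\omega}+(-1)^Ne^{-s(\pi-\omega)}}{1-(-1)^Ne^{-s\pi}} .
\end{equation}
The function $\psi_s$ is a positive multiple of the $\cosh$ or the $\sinh$ of $s(\pi/2-\omega)$. It is therefore nonnegative and nonincreasing on $[0,\pi/2]$, and $A_k\geq0$. Integration by parts gives
\begin{equation}
\int_0^{\pi/2}\bigl[(k+1)h_k-(N-k-1)h_{k+2}\bigr]\psi_s\,d\omega=-\int_0^{\pi/2}\sin^{k+1}\omega\,\cos^{N-k-1}\omega\;\psi_s'\,d\omega\geq0,
\end{equation}
which proves (b). For (c), note that $\psi_s(\omega)\geq e^{-s\omega}/2$ when $s\geq\pi/2$ and $\omega\leq1$. Hence $A_k\geq\frac12\int_a^{2a}h_k\ell_w\,d\omega$. On $[a,2a]$ we have $\sin\omega\geq a/2$, $\cos\omega\geq e^{-4a^2}$ and $\ell_w\geq e^{-\pi a/w}/a$. \done

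The first part of the next lemma is a version of a known estimate~\cite{Gopalan}.

\stmt{Lemma 2}{Let $\mathbf x$ be a real unit vector with $s=\sum_ix_i\geq0$.

(a) $|e_k(\mathbf x)|\leq[e(s+\sqrt k)/k]^k$ for all $k\geq1$.

(b) If $m\max_ix_i^2\leq1$ and $s\geq4\sqrt m$, then $e_k>0$ and $|ke_k-se_{k-1}|\leq\sqrt m\,e_{k-1}$ for $1\leq k\leq m$.}

\textit{Proof.} (a) On the circle $|z|=t$ we have $|\prod_i(1+zx_i)|\leq e^{ts+t^2/2}$. For $t=k/(s+\sqrt k)\leq\sqrt k$ the exponent is at most $k$. Apply Cauchy's estimate to the coefficient of $z^k$.

(b) The case $k=1$ is clear. If the claim holds below $k$, then $0<e_{j-1}\leq(\sqrt m/3)e_j$ for $1\leq j<k$. Newton's identity reads $ke_k=\sum_{l=1}^k(-1)^{l-1}e_{k-l}\sum_ix_i^l$, and $|\sum_ix_i^l|\leq m^{1-l/2}$ for $l\geq2$. Thus
\begin{equation}
|ke_k-se_{k-1}|\leq e_{k-1}\sum_{l\geq2}(\sqrt m/3)^{l-1}m^{1-l/2}\leq\sqrt m\,e_{k-1},
\end{equation}
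and $e_k>0$ follows. \done

For even $k$ we have $e_k(-\mathbf x)=e_k(\mathbf x)$, so we may apply the lemma with $s=|\sum_ix_i|$. We now show that few neurons cannot cancel at high order. The argument is the positivity method behind Delsarte's bound for designs~\cite{Delsarte}.

\stmt{Lemma 3}{Let $K$ be even, $2\leq K\leq N$, and let $F$ be a binary machine with $2P\leq(N/200K)^{K/2}$. Then $\max_\mu A_K(w_\mu)\leq2\|F\|_1$. If all $w_\mu$ equal $w$, then also $\sum_{|T|=K}\hat F(T)^2\geq\frac P2\binom NKA_K(w)^2$.}

\textit{Proof.} Let $Q_{\mu\mu'}=\binom NK^{-1}\sum_{|T|=K}\xi^\mu_T\xi^{\mu'}_T$, so $Q_{\mu\mu}=1$. Apply Lemma 2 to $x_i=\xi_i^\mu\xi_i^{\mu'}/\sqrt N$. If $s\geq4\sqrt K$, part (b) with $m=K$ gives $e_K>0$. Otherwise part (a) gives $|e_K|\leq(5e/\sqrt K)^K$. Since $\binom NK\geq(N/K)^K$ and $25e^2<200$, in both cases
\begin{equation}
Q_{\mu\mu'}\geq-(200K/N)^{K/2}\geq-\frac1{2P}.
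\end{equation}
Let $\mu$ maximize $A_K(w_\mu)$. Using $|\hat F(T)|\leq\|F\|_1$,
\begin{equation}
\|F\|_1\geq\binom NK^{-1}\Bigl|\sum_{|T|=K}\hat F(T)\xi_T^\mu\Bigr|=\Bigl|\sum_{\mu'}A_K(w_{\mu'})Q_{\mu\mu'}\Bigr|\geq\frac12A_K(w_\mu).
\end{equation}
For equal gains, $\sum_{|T|=K}\hat F(T)^2=\binom NKA_K^2\sum_{\mu,\mu'}Q_{\mu\mu'}$, and the last sum is at least $P/2$. \done

\section{Responses of the binary machine and of the teacher}
\label{SM-b}
\textit{Proof of Proposition 1.} Put $R=\|F\|_1$, $J=20r$ and $\kappa=(1+\rho^2)/4\in[\frac14,\frac12)$. If $y<J$, the exponent in Eq.~(\ref{band}) is positive and there is nothing to prove. So assume $J\leq y\leq N^{1/4}$. Let $x_i^\mu=\xi_i^\mu v_i$. These are unit vectors with $s_\mu=|\sum_ix_i^\mu|\leq\rho\sqrt N$. Since $\phi_t=\sum_{|T|\,{\rm even}}(-t)^{|T|/2}v_T\sigma_T$, Lemma 1 gives
\begin{equation}\label{series}
\Psi(t)\equiv-\langle F\phi_t\rangle=-\langle F\rangle+\sum_{1\leq j\leq N/2}t^j\sum_\mu A_{2j}(w_\mu)\,e_{2j}(\mathbf x^\mu),\qquad |\Psi(t)|\leq Re^{t/2}\quad(t\geq0).
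\end{equation}

First, we bound the high-order couplings independently of the gains. For $K=4r\leq N^{1/4}/5$ we have $(N/200K)^{K/2}\geq(N^{3/2}/1600)^r\geq2P$. Lemma 3 gives $A_K(w_\mu)\leq2R$ for all $\mu$. For even $k\leq N$ let
\begin{equation}
\Gamma_k=\frac{k-1}{N-1}\cdot\frac{k-3}{N-3}\cdots\frac{1}{N-k+1},\qquad\text{so that}\qquad N^{-k/2}\leq\Gamma_k\leq(k/N)^{k/2}.
\end{equation}
By Lemma 1(b), $A_k\leq A_K\Gamma_k/\Gamma_K$ for even $k\geq K$. Therefore
\begin{equation}\label{apriori}
\sum_\mu A_k(w_\mu)\leq2RN^{3r}(k/N)^{k/2}\qquad(k\geq K).
\end{equation}

Second, we split the series. Let $m=\sqrt N$, and call neuron $\mu$ \textit{aligned} if $s_\mu\geq4\sqrt m$. Write $\Psi=U+V+E$. The polynomial $U$ collects all terms of degree less than $J$. The polynomial $V(t)=\sum_{J\leq j\leq m/2}\gamma_jt^j$ collects the terms of the aligned neurons in that range of degrees. The remainder is $E$.

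Let $0\leq t\leq N^{1/4}$ and $k=2j$. A term of $E$ has either $k\leq m$ and $s_\mu+\sqrt k\leq5\sqrt m$, or $k>m$ and $s_\mu+\sqrt k\leq2\sqrt N$. By Lemma 2(a), the quantity $(k/N)^j|e_k(\mathbf x^\mu)|t^j$ is at most $(25e^2mt/kN)^j$ in the first case and $(4e^2t/k)^j$ in the second. Both are at most $(200N^{-1/4})^j\leq N^{-j/5}$. Equation~(\ref{apriori}) then gives
\begin{equation}\label{rem}
|E(t)|\leq2RN^{3r}\sum_{j\geq20r}N^{-j/5}\leq R\qquad(0\leq t\leq N^{1/4}).
\end{equation}
Lemma 2(b) applies to aligned neurons, because $m\max_iv_i^2\leq1$. Combined with Lemma 1(a) and (b), it shows that $\gamma_j\geq0$ and
\begin{equation}
\gamma_{j+1}\leq\frac{2j+1}{N-2j-1}\cdot\frac{(\rho\sqrt N+\sqrt m)^2}{(2j+1)(2j+2)}\,\gamma_j\leq\frac{\kappa}{j+1}\,\gamma_j .
\end{equation}
The last step uses $2j+2\leq\sqrt N$, $\rho^2/2<\kappa$ and $N\geq N_0$. Summing the series,
\begin{equation}\label{Vb}
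0\leq V(t)\leq J!\,\gamma_J\,\kappa^{-J}e^{\kappa t}\leq4^JJ!\,\gamma_J\,e^{\kappa t}\qquad(t\geq0).
\end{equation}

Third, we bound $\gamma_J$ by positivity. Consider the finite difference $\Delta f=\sum_{l=0}^J(-1)^{J-l}\binom Jlf(l)$. Its value on $t^j$ is the number of surjections from a $j$-element set onto a $J$-element set. So it vanishes for $j<J$, equals $J!$ for $j=J$, and is never negative. By Eqs.~(\ref{series}) and (\ref{rem}),
\begin{equation}
J!\,\gamma_J\leq\Delta V=\Delta\Psi-\Delta E\leq(1+\sqrt e)^JR+2^JR\leq2\cdot3^JR .
\end{equation}
Equation~(\ref{Vb}) becomes $V(t)\leq2\cdot12^JRe^{\kappa t}$.

Lastly, we extrapolate $U$. At the nodes $l=0,\dots,J-1$ we have $|U(l)|\leq|\Psi(l)|+V(l)+|E(l)|\leq4\cdot20^JR$, because $12\sqrt e<20$. For $y\geq J$, Lagrange interpolation gives
\begin{equation}
|U(y)|\leq4\cdot20^JR\sum_{l=0}^{J-1}\frac{y^{J-1}}{l!\,(J-1-l)!}=4\cdot20^JR\,\frac{(2y)^{J-1}}{(J-1)!}\leq\frac12\,160^JR\,e^{y/4}.
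\end{equation}
Adding the three parts, $|\Psi(y)|\leq160^JRe^{\kappa y}\leq Re^{102r+\kappa y}$. Multiplying by $e^{-y/2}$ gives Eq.~(\ref{band}). \done

\textit{Proof of Proposition 2.} Let $z=\sqrt y\in[1,N^{1/8}]$. By Eq.~(\ref{levy}) and $\langle\phi_y\rangle=1$, a teacher neuron with direction $\mathbf u$ and gain $b$ contributes $\int_0^\infty g\,\ell_b\,d\omega$ to $-\langle F_*\phi_y\rangle$, where
\begin{equation}
g(\omega)=\langle\phi_y\cos(\omega\mathbf u\cdot\bs)\rangle-1=\frac{\Pi_++\Pi_-}{2}-1,\qquad\Pi_\pm=\prod_i(\cos\omega u_i\pm zv_i\sin\omega u_i).
\end{equation}
The range $\omega>N^{1/3}$ has $\ell_b$-mass at most $Ce^{-cN^{1/3}}$, and $|g|\leq2e^{y/2}\leq2e^{N^{1/4}}$. Its contribution is $O(1)$.

For $\omega\leq N^{1/3}$ we have $|\omega u_i|\leq1$ and $z|v_i|\leq\frac12<\cos1$, so every factor of $\Pi_\pm$ is positive. Moreover,
\begin{equation}
1\geq\Pi_+\Pi_-=\prod_i\bigl[1-(1+z^2v_i^2)\sin^2\omega u_i\bigr]\geq1-2\omega^2 .
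\end{equation}
Hence $g\geq\sqrt{\Pi_+\Pi_-}-1\geq-\min(1,2\omega^2)$. The negative contributions of all teacher neurons together are therefore $O(1)$.

Now take the first neuron, $\mathbf u=\bv$, and $\omega\in[z,z+1]$. Since $z^4\sum_iv_i^4\leq N^{1/2-2/3}$, Taylor expansion gives
\begin{equation}
\ln\Pi_+=z\omega-\frac{\omega^2}2+O\Bigl(z^4\sum_iv_i^4\Bigr)\geq\frac y2-1 .
\end{equation}
This interval has $\ell_{b_1}$-mass at least $e^{-Cz}$. Thus $-\langle F_*\phi_y\rangle\geq e^{y/2-Cz}-C$, which proves the claim for $y\geq y_0$. \done

\section{Construction of the matching binary machine}
\label{SM-c}
We prove the upper bound in Theorem 1. Recall that $L=\ln(1/\eps)\leq N^{1/8}$.

First, we approximate the teacher from below. Let $\Omega=C_2L$ for a large constant $C_2$, and let $d$ be the least multiple of $4$ with $d\geq e^4\Omega^2$. Then $L\leq d\leq CL^2$ and $8d\leq N$. The Taylor polynomial $S$ of $1-\cos u$ of degree $d$ satisfies $0\leq1-\cos u-S(u)\leq u^{d+2}/(d+2)!$ for all real $u$. Define
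\begin{equation}
G(\bs)=\sum_\nu\int_0^\Omega S(\omega\bv^\nu\cdot\bs)\,\ell_{b_\nu}(\omega)\,d\omega .
\end{equation}
This is an even polynomial of degree at most $d$, and $G\leq F_*$ everywhere by Eq.~(\ref{levy}). Khintchine's inequality gives $\langle(\bv^\nu\cdot\bs)^{2n}\rangle\leq(2n-1)!!\leq n^n$. Using it with $n=d+2$, and using $\int\omega^2\ell_{b_\nu}d\omega\leq C$, we obtain
\begin{equation}
\|F_*-G\|_2\leq Ce^{-c\Omega}+C(e\Omega/\sqrt d)^d\leq\eps^2 .
\end{equation}
In particular $|\hat G(T)|\leq C$. Suppose that a binary machine, with a suitable additive constant, satisfies $\max_{\bs}|F-G|\leq\eps/4$. Then $G\leq F_*$, Eq.~(\ref{basic}) and the Cauchy-Schwarz inequality give
\begin{equation}\label{KLup}
\KL(p_*\|p)=\E_{p_*}(F_*-F)+\ln\frac{\langle e^F\rangle}{\langle e^{F_*}\rangle}\leq C\eps^2+\frac\eps4+\frac\eps4\leq\eps .
\end{equation}
It remains to build such an $F$.

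Second, we prescribe the moments of the receptive fields. As in classical design theory~\cite{Graver}, we solve the problem with signed multiplicities and then remove the signs.

\stmt{Lemma 4}{Let $N\geq16$, $1\leq D\leq N$ and $\tau\geq1$. Given real numbers $t_T$ with $|t_T|\leq\tau$ for $1\leq|T|\leq D$, there is a list of at most $\tau N^{3D}$ binary vectors $\bx^\mu$ such that $|\sum_\mu\xi^\mu_T-t_T|\leq2^{|T|}$ for all these $T$.}

\textit{Proof.} Let $\bx^{(Y)}$ be the binary vector that equals $-1$ exactly on the set $Y$. For any sets $X$ and $T$,
\begin{equation}
\sum_{Y\subseteq X}(-1)^{|Y|}\xi_T^{(Y)}=2^{|X|}\,\mathbf 1[X\subseteq T].
\end{equation}
Take $n_X\in\mathbb Z$ copies of this signed list for each $X$ with $1\leq|X|\leq D$. The resulting moments are $m_T=\sum_{\emptyset\neq X\subseteq T}2^{|X|}n_X$. Choosing the $n_X$ in order of increasing $|X|$, we can make $|m_T-t_T|\leq2^{|T|}$ for $1\leq|T|\leq D$. M\"obius inversion gives $|n_X|\leq\tau+2^D$. So the signed list has at most $N^D2^D(\tau+2^D)$ entries.

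To remove the signs, take a finite field whose size is the power of two in $[N,2N)$. Evaluate each polynomial of degree less than $D$ at $N$ fixed distinct points, and apply a nontrivial additive character. This gives a list $\mathcal A$ of at most $(2N)^D$ binary vectors, which contains the all-ones vector. Any $D$ values of a random such polynomial are independent and uniform, so $\sum_{\mathbf a\in\mathcal A}a_T=0$ for $1\leq|T|\leq D$. Multiply every vector of $\mathcal A$ entrywise by $\bx$ and delete one copy of $\bx$. The remaining vectors have moments $-\xi_T$, so they replace a negative copy of $\bx$. The final length is at most $N^D2^D(\tau+2^D)(2N)^D\leq\tau N^{3D}$. \done

Lastly, we assemble the machine in stages $l=0,\dots,n$, where $n+1=\lceil L/\ln N\rceil\leq d$. All neurons of stage $l$ have weight magnitude $w_l=N^{-6-l}$. Lemma 1(a), and Lemma 1(c) with $a=w_l$, give
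\begin{equation}
(w_l/20)^k\leq A_k(w_l)\leq(kw_l)^k\qquad(k\geq2\text{ even}).
\end{equation}
At stage $l$, for each $T$ of even size $k$ with $2\leq k\leq d$, let $\delta_T$ be $\hat G(T)$ minus the coefficient of $\sigma_T$ produced by the earlier stages. Apply Lemma 4 with $D=8d$, with $t_T=-(-1)^{k/2}\delta_T/A_k(w_l)$ for these sets, and with $t_T=0$ for the others. After the stage, the new residual at $T$ is at most $2^kA_k(w_l)$ in absolute value.

At stage $0$ we have $|t_T|\leq C(20N^6)^d$. At later stages, $|t_T|\leq2^kA_k(w_{l-1})/A_k(w_l)\leq(40kN)^k$. So we may take $\tau=N^{7d}$, and each stage uses at most $N^{31d}$ neurons.

To bound the error, put $u_l=2eNw_l\leq\frac12N^{-4-l}$, so that $\binom Nk2^kA_k(w_l)\leq u_l^k$. The absolute values of the coefficients of degree above $d$ created in stage $l$ sum to at most
\begin{equation}
\sum_{d<k\leq8d}u_l^k+N^{31d}\sum_{k>8d}u_l^k\leq N^{-4d}+N^{-d}\leq2N^{-d}.
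\end{equation}
The final residuals in degrees $2$ to $d$ sum to at most $2u_n^2\leq N^{-8-2n}$. With the additive constant chosen so that $\langle F\rangle=\langle G\rangle$,
\begin{equation}
\max_{\bs}|F-G|\leq N^{-8-2n}+2dN^{-d}\leq\eps/4,
\end{equation}
because $N^{-n-1}\leq\eps$ and $d\geq L$. Equation~(\ref{KLup}) applies, and the width is at most $dN^{31d}\leq N^{CL^2}$. If $\eps\geq1/N$ there is only one stage, and its gain is $\sqrt Nw_0=N^{-11/2}$. \done

\section{Fixed temperature, and machines with biases}
\label{SM-d}
\textit{Proof of Theorem 2.} In this proof, constants may also depend on $\beta$ and $\eta$. Let $w=\beta/\sqrt N\leq1$. Lemma 1(c) with $a=\sqrt{K/N}$ shows that there is $\theta\in(0,1)$, depending only on $\beta$, such that for every even $K$ with $2\leq K\leq N/4$,
\begin{equation}\label{theta}
\binom NK^{1/2}A_K(w)\geq2^{-K-1}e^{-4K-\pi\sqrt K/\beta}\geq\sqrt2\,\theta^K .
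\end{equation}
Set $\delta=\eta/2$, $q=2/\delta$, $\Lambda=\sqrt q/\theta$, $W=\Lambda^{2/\delta}$ and $K=2\lceil\log_W(2P)\rceil$. If $P\leq e^{c'N}$ with $c'$ small and $N$ large, then $N/200K\geq W$, so Lemma 3 applies. We also have $\Lambda^K\leq\Lambda^2(2P)^\delta$.

Let $F_0=F-\langle F\rangle$ and $f=\sum_{|T|=K}\hat F(T)\sigma_T$. Lemma 3 and Eq.~(\ref{theta}) give $\|f\|_2\geq\sqrt P\,\theta^K$. From $0\leq\ln\cosh x\leq|x|$ we get $\|F_0\|_2\leq\beta P$. The hypercontractive inequality states that $\|f\|_q\leq(q-1)^{K/2}\|f\|_2$ for $q\geq2$ and every $f$ of degree at most $K$ on $\{\pm1\}^N$ (Theorem 9.21 of Ref.~\cite{ODonnell}). With H\"older's inequality it gives
\begin{equation}
\|f\|_2^2=\langle fF_0\rangle\leq\|f\|_q\|F_0\|_{q/(q-1)}\leq q^{K/2}\|f\|_2\,\|F_0\|_1^{1-\delta}\|F_0\|_2^{\delta}.
\end{equation}
Therefore $\|F_0\|_1^{1-\delta}\geq\beta^{-\delta}P^{1/2-\delta}\Lambda^{-K}\geq cP^{1/2-\eta}$, and so $\|F_0\|_1\geq cP^{1/2-\eta}$. Since $\|F_0\|_1\leq2\|F\|_1$, Eq.~(\ref{L1}) gives $1+\mathcal K\geq cP^{1/2-\eta}$. This proves Eq.~(\ref{floor}) once $P$ exceeds a constant $P_1$. For $P\leq P_1\leq N$, the lower bound of Theorem 1 shows that $\mathcal K$ exceeds a positive constant. Decreasing $c'$ covers this range. \done

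To see that the exponent is optimal, draw the $\bx^\mu$ independently and uniformly. For fixed $\bs$, the $P$ terms of Eq.~(\ref{student}) are independent and sub-Gaussian, and their law does not depend on $\bs$. A union bound over the $2^N$ inputs gives a choice with $\max F-\min F=O(\sqrt{NP})$. Its divergence from the teacher is $O(\sqrt{NP})$.

\medskip
\textit{Proof of Theorem 3.} Equation~(\ref{L1}) holds for any positive distribution $p$. Visible biases add to $F$ a linear function, which is orthogonal to $\phi_y$. A neuron with a hidden bias is a $\beta_\mu$-Lipschitz function of $\bx^\mu\cdot\bs/\sqrt N$. Its coefficients thus have the form $\alpha_{|T|}\xi_T^\mu$, and its variance is $\sum_{k\geq1}\binom Nk\alpha_k^2\leq\beta_\mu^2$. Maclaurin's inequality, applied to the numbers $|v_i|$, gives $|e_k(\mathbf x^\mu)|\leq\binom Nk(\rho/\sqrt N)^k$. By the Cauchy-Schwarz inequality, the nonconstant part of the neuron contributes to $|\langle F\phi_y\rangle|$ at most
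\begin{equation}
\beta_\mu\Bigl[\sum_k\binom Nk\Bigl(\frac{\rho^2y}{N}\Bigr)^k\Bigr]^{1/2}\leq\beta_\mu e^{\rho^2y/2}.
\end{equation}
With $y=(L/4C_1)^2$, the first two inequalities of Eq.~(\ref{compare}) now give
\begin{equation}
\eps^{1/4}\leq C\sqrt\eps+Ce^{-y/2}+e^{-(1-\rho^2)y/2}\sum_\mu\beta_\mu .
\end{equation}
For small $\eps_0$ the first two terms on the right total at most $\eps^{1/4}/2$. Hence $\sum_\mu\beta_\mu\geq e^{cL^2}$. \done

\begin{thebibliography}{99}
\bibitem{Hinton} G. E. Hinton, Training products of experts by minimizing contrastive divergence, Neural Comput. \textbf{14}, 1771 (2002).
\bibitem{Huang} H. Huang, Variational mean-field theory for training restricted Boltzmann machines with binary synapses, arXiv:1911.07662.
\bibitem{Meng} X. Meng, Training restricted Boltzmann machines with binary synapses using the Bayesian learning rule, arXiv:2007.04676.
\bibitem{Huang17} H. Huang, Statistical mechanics of unsupervised feature learning in a restricted Boltzmann machine with binary synapses, arXiv:1612.01717.
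\bibitem{Huang18} H. Huang, Role of zero synapses in unsupervised feature learning, arXiv:1703.07943.
\bibitem{Hou} T. Hou and H. Huang, Statistical physics of unsupervised learning with prior knowledge in neural networks, arXiv:1911.02344.
\bibitem{Theriault} R. Th\'eriault, F. Tosello, and D. Tantari, Modeling structured data learning with restricted Boltzmann machines in the teacher-student setting, arXiv:2410.16150.
\bibitem{Xu} Y. Xu, F. Krzakala, and L. Zdeborov\'a, Learning with restricted Boltzmann machines: Asymptotics of AMP and GD in high dimensions, arXiv:2505.18046.
\bibitem{LeRoux} N. Le Roux and Y. Bengio, Representational power of restricted Boltzmann machines and deep belief networks, Neural Comput. \textbf{20}, 1631 (2008).
\bibitem{Montufar} G. Mont\'ufar, J. Rauh, and N. Ay, Expressive power and approximation errors of restricted Boltzmann machines, arXiv:1406.3140.
\bibitem{Reinhart} T. Reinhart and G. De les Coves, Going deep, reaching further: What can Boltzmann machines efficiently represent?, arXiv:2610.39731.
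\bibitem{Martens} J. Martens, A. Chattopadhyay, T. Pitassi, and R. Zemel, On the representational efficiency of restricted Boltzmann machines, in \textit{Advances in Neural Information Processing Systems} (2013), p. 2877.
\bibitem{Sreenivasan} K. Sreenivasan, S. Rajput, J. Sohn, and D. Papailiopoulos, Finding everything within random binary networks, arXiv:2110.08996.
\bibitem{Yehudai} G. Yehudai and O. Shamir, On the power and limitations of random features for understanding neural networks, in \textit{Advances in Neural Information Processing Systems} (2019).
\bibitem{Ghorbani} B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, Linearized two-layers neural networks in high dimension, Ann. Statist. \textbf{49}, 1029 (2021).
\bibitem{Eldan} R. Eldan and O. Shamir, The power of depth for feedforward neural networks, in \textit{Conference on Learning Theory} (2016).
\bibitem{Gopalan} P. Gopalan and A. Yehudayoff, Inequalities and tail bounds for elementary symmetric polynomials, arXiv:1402.3543.
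\bibitem{Delsarte} P. Delsarte, An algebraic approach to the association schemes of coding theory, Philips Res. Rep. Suppl. \textbf{10} (1973).
\bibitem{Graver} J. E. Graver and W. B. Jurkat, The module structure of integral designs, J. Combin. Theory Ser. A \textbf{15}, 75 (1973).
\bibitem{ODonnell} R. O'Donnell, \textit{Analysis of Boolean Functions} (Cambridge University Press, 2014).
\end{thebibliography}

\end{document}
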